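# BASIC STABILITY OF LOCALLY OPTIMAL SOLUTIONS IN GENERIC FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A locally optimal solution is stable in the basic sense if it depends Lipschitz continuously on the parameters of the problem, and fully stable if this remains true when linear terms are added to the objective. Levy, Poliquin and Rockafellar characterized the second property and left the first open. We show that the two coincide at every point of a generic family, whatever the number of parameters, in two settings. For a lower semicontinuous objective definable in an o-minimal structure, it suffices to avoid a lower-dimensional set of linear terms. For an objective $f_0+g\circ F$ with $\mathcal C^\infty$ data and with $g$ convex and definable in $\mathbb R_{\rm an,exp}$, it suffices that a generic transversality condition hold. Basic stability is then equivalent to three pointwise conditions on the unperturbed problem, which allow nonunique multipliers. In generic $\mathcal C^\infty$ families of nonlinear programs, Hölder continuity of any order above $1/2$ implies Lipschitz continuity, and under the Mangasarian–Fromovitz condition continuity implies Hölder continuity of order $1/2$.

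**Keywords:** Parameterized optimization, basic stability, full stability, transversality, o-minimal structures, Whitney stratifications, nonunique multipliers.

## 1. Introduction

An optimization model comes with its own parameters, often only a few, and one wants to know whether a solution responds to them at a bounded rate. We study this question in the framework of Levy, Poliquin and Rockafellar [1]. A proper, lower semicontinuous (lsc) function $f:\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}$, whose infinite values encode the constraints, defines the problems

$$\mathcal P(u,v)\qquad\text{minimize } f(x,u)-\langle v,x\rangle\ \text{ over } x\in\mathbb R^n.$$

Here $u$ is the parameter of the model and $v$ is a *tilt* [2]. Fix $(\bar u,\bar v)$ and a point $\bar x$ with $f(\bar x,\bar u)$ finite. Let $m_\delta(u,v)$ and $M_\delta(u,v)$ be the minimum value and the set of minimizers in $\mathcal P(u,v)$ over the ball $|x-\bar x|\le\delta$. The set is taken to be empty when the value is $\infty$.

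**Definition 1.1** (branches and stability). *A mapping $s$ with $s(\bar u)=\bar x$ is a solution branch through $\bar x$ if, for some $\delta>0$, one has $M_\delta(u,\bar v)=\{s(u)\}$ for all $u$ near $\bar u$. Following [1], we call $\bar x$ stable (in the basic sense) if such a branch exists with $s$ and $m_\delta(\cdot,\bar v)$ Lipschitz continuous near $\bar u$. We call $\bar x$ fully stable if, for some $\delta>0$, $M_\delta(\bar u,\bar v)=\{\bar x\}$ and both $M_\delta$ and $m_\delta$ are single-valued and Lipschitz continuous near $(\bar u,\bar v)$.*

Basic stability is the property a modeler asks about, but full stability is the one characterized in [1]. The two differ, as $f(x,u)=(x-u)^4$ shows at $\bar v=0$. The authors of [1] regarded a characterization of basic stability as much harder, and suggested that it might need an additional constraint qualification whose effect would be to enforce good behavior under tilts.

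We show that such a qualification exists and that it holds generically. For a definable $f$, the two kinds of stability coincide whenever $\bar v$ avoids a set of dimension less than $n$ (Theorem 2.1). For composite problems with smooth data, they coincide under a transversality condition. Basic stability can then be read off from the first and second derivatives of the unperturbed problem (Theorem 2.4). For generic nonlinear programs we also determine which other degrees of regularity a solution branch can have (Theorem 2.6).

The order of the quantifiers matters. It is well known that for almost every perturbation the local solutions behave well; see Spingarn and Rockafellar [3] and, for semialgebraic problems, Ioffe [4] and Drusvyatskiy, Ioffe and Lewis [5]. Those results discard the parameter values at which constraints become active, multipliers become nonunique, or solutions jump. A family generally cannot be perturbed so as to avoid these values. Our statements concern a generic *family* and apply to *every* member of it. Results of this kind for nonlinear programs with one parameter go back to Kojima and Hirabayashi [6] and to Jongen, Jonker and Twilt [7], who listed the five types of critical points that occur. We allow any number of parameters and use no list of singularities.

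The classical sufficient conditions for differentiable, Lipschitzian and continuous dependence are due to Fiacco [8], Robinson [9] and Kojima [10], respectively. The proofs of necessity known to us rely on tilts or other perturbations supplied for the purpose, as in the ample parameterizations of Dontchev and Rockafellar [11]. With such perturbations, the case of nondegenerate constraints is by now well understood [12], [13], [14].

Less is known when multipliers are not unique. Lipschitz continuity can fail under Kojima's conditions [15], although Hölder continuity of order $1/2$ survives [16], and constant rank assumptions restore the Lipschitz property [17], [18]. Benko and Rockafellar [19] showed recently that, for composite problems, strong variational sufficiency at all multipliers is necessary for full stability but not sufficient. Klatte and Kummer [20] showed that, even for convex polynomial programs with canonical perturbations, Lipschitzian stability is not determined by the derivatives up to any fixed order at the solution. By Theorem 2.4, two derivatives determine it in a generic family.

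Our tools come from o-minimal geometry [21], [22] and stratification theory [23]. The main point is that a transversal family meets all the limiting tangent spaces of the set of stationary data, and so exhibits any instability that a larger family would exhibit. We also use a separation of scales in the spirit of Stewart [24] and Vavasis and Ye [25].

We do not characterize basic stability in every individual family. The exceptional set of tilts can contain the tilt one started with, and the stratification in the transversality condition is shown to exist rather than listed.

## 2. Main Results

The notation of variational analysis is that of [26], and $A^*$ denotes the transpose of $A$. A set or mapping is *definable* if it belongs to a given o-minimal structure on the real field [21], [22]. The semialgebraic sets form such a structure. The structure $\mathbb R_{\rm an,exp}$ contains in addition the exponential function and the restrictions of real-analytic functions to compact boxes.

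**Theorem 2.1** (basic versus full stability). *Let $f$ be proper, lsc and definable. There is a closed definable set $Z\subset\mathbb R^n$ with $\dim Z<n$ such that, for every $\bar v\notin Z$ and every $(\bar x,\bar u)$, the point $\bar x$ is stable in $\mathcal P(\bar u,\bar v)$ if and only if it is fully stable.*

*More generally, suppose $f(x,u,t)$ depends definably on a further parameter $t\in\mathbb R^k$. For all $(\bar t,\bar v)$ outside a closed definable set of dimension less than $k+n$, and every $(\bar x,\bar u)$, stability with respect to $u$ alone implies full stability with respect to $(u,t)$.*

This is proved in §3. It requires neither prox-regularity nor a constraint qualification, and the constraints and their dependence on $u$ are left as given. Combined with [1; Thm. 2.3], it turns the coderivative test of that paper into a test for basic stability.

**Corollary 2.2** (coderivative test). *Let $f$ and $Z$ be as in Theorem 2.1, and let $\bar v\in\partial_xf(\bar x,\bar u)$ with $\bar v\notin Z$. Assume that $(0,y)\in\partial^\infty f(\bar x,\bar u)$ only for $y=0$, and that $f$ has the parametric continuous prox-regularity of [1; Def. 2.1] at $(\bar x,\bar u,\bar v)$. Then $\bar x$ is stable if and only if, whenever $(x',u')\in D^*(\partial_xf)(\bar x,\bar u\,|\,\bar v)(v')$, one has*

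$$v'\neq0\ \Longrightarrow\ \langle v',x'\rangle>0,\qquad\qquad (v',x')=(0,0)\ \Longrightarrow\ u'=0.$$

For $f(x,u)=(x-u)^4$ one can take $Z=\{0\}$. Definability cannot be dropped, even for convex $f$. Let $h$ be an increasing homeomorphism of $\mathbb R$ that is not Lipschitz continuous on any interval, let $\varphi'=h^{-1}$, and put $f(x,u)=\varphi(x-u)$. The solution $u+h(v)$ is stable for every tilt and fully stable for none.

We turn next to data that are smooth but need not be definable. Let

$$f(x,u)=f_0(x,u)+g(F(x,u)),\tag{2.1}$$

where $g:\mathbb R^m\to\overline{\mathbb R}$ is proper, lsc and convex, and $f_0$ and $F$ are at least of class $\mathcal C^2$. This covers nonlinear, second-order cone and semidefinite programming, among other models. We absorb the reference tilt into $f_0$, so that $\bar v=0$. Put

$$\bar z=F(\bar x,\bar u),\qquad \bar A=\nabla_xF(\bar x,\bar u),\qquad H(y)=\nabla^2_{xx}\big[f_0+\langle y,F\rangle\big](\bar x,\bar u),$$

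and let $Y=\{y\in\partial g(\bar z)\mid\nabla_xf_0(\bar x,\bar u)+\bar A^*y=0\}$ be the set of multipliers.

Second-order information about $g$ is carried by the proximal mapping $P=(I+\partial g)^{-1}$. Where $P$ is differentiable, $\nabla P(w)$ is symmetric, with eigenvalues

$$0\le\pi_1(w)\le\dots\le\pi_m(w)\le\pi_{m+1}(w):=1.$$

Small eigenvalues correspond to large curvatures of $g$. We write $\overline\nabla P(w)$ for the set of limits of $\nabla P(w^\nu)$ as $w^\nu\to w$.

**Definition 2.3** (stiff subspaces). *A subspace $E\subset\mathbb R^m$ of dimension $k\ge1$ is stiff at $w$ if there are points of differentiability $w^\nu\to w$ such that $\pi_{k+1}(w^\nu)>0$, $\pi_k(w^\nu)/\pi_{k+1}(w^\nu)\to0$, and the sum of the eigenspaces of $\nabla P(w^\nu)$ for $\pi_1,\dots,\pi_k$ converges to $E$.*

The following three conditions involve only the unperturbed problem.

**(R)** $Y\ne\emptyset$, and the only $y\in N_{{\rm dom}\,g}(\bar z)$ with $\bar A^*y=0$ is $y=0$.

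**(S)** For all $y\in Y$ and $\Pi\in\overline\nabla P(\bar z+y)$,
$$\bar A\xi=\Pi\eta,\ \ \xi\ne0\quad\Longrightarrow\quad\langle\xi,H(y)\xi\rangle+\langle\Pi\eta,(I-\Pi)\eta\rangle>0.$$

**(H)** For every $y\in Y$ and every subspace $E$ that is stiff at $\bar z+y$, the mapping $\bar A^*:E\to\mathbb R^n$ is injective or surjective.

Condition (R) is stationarity with Robinson's constraint qualification. Condition (S) is Rockafellar's second-order condition for strong variational sufficiency [27], imposed at every multiplier and expressed through $P$ as in [14]. Condition (H) is a requirement of general position, akin to the Haar condition of approximation theory.

We call $\bar x$ *universally stable* if it is fully stable in every family of the form (2.1) that has the same $g$, has $\mathcal C^2$ data and finitely many parameters, and reduces to $f_0(\cdot,\bar u)$, $F(\cdot,\bar u)$ at its reference parameter.

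The qualification we need concerns the mapping

$$j(x,u)=\big(\nabla_xf_0(x,u),\,F(x,u),\,\nabla_xF(x,u)\big)\in J:=\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}.$$

Given a partition of $J$ into smooth manifolds, called strata, it reads

$$\mathcal T(\bar x,\bar u)\qquad {\rm rge}\,\nabla j(\bar x,\bar u)+T_{\bar\theta}X=J,\quad\text{where $X$ is the stratum containing }\bar\theta=j(\bar x,\bar u).$$

**Theorem 2.4** (basic stability under transversality). *Let $g$ be proper, lsc, convex and definable in $\mathbb R_{\rm an,exp}$. There is a finite Whitney stratification of $J$, depending only on $g$ and $n$, with the following property. If $f_0$ and $F$ are of class $\mathcal C^\infty$, $f(\bar x,\bar u)$ is finite and $\mathcal T(\bar x,\bar u)$ holds, then these statements are equivalent:*

(a) *$\bar x$ is stable;*

(b) *$\bar x$ is fully stable;*

(c) *$\bar x$ is universally stable;*

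(d) *conditions* (R), (S) *and* (H) *hold.*

*The implications* (d)$\,\Leftrightarrow\,$(c)$\,\Rightarrow\,$(b)$\,\Rightarrow\,$(a) *hold for $\mathcal C^2$ data without $\mathcal T(\bar x,\bar u)$.*

The proof occupies §4 and §5. When $g$ is absent, the strata are $\{0\}$ and its complement in $\mathbb R^n$. At a stationary point, $\mathcal T$ then says that $[\nabla^2_{xx}f_0\ \ \nabla^2_{xu}f_0]$ has rank $n$. In general $\mathcal T$ is far weaker than surjectivity of $\nabla j$, as the next result shows.

**Proposition 2.5** (transversality is generic). *In the setting of Theorem 2.4, let $d$ be arbitrary and let $f_0,F$ be of class $\mathcal C^\infty$. For almost every $(v,b,C)\in J$, the data $f_0(x,u)-\langle v,x\rangle$ and $F(x,u)+b+Cx$ satisfy $\mathcal T(x,u)$ at every $(x,u)$. The data satisfying $\mathcal T$ everywhere also form an open dense set in the strong $\mathcal C^\infty$ topology.*

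**Proof.** The mapping $j$ of the perturbed data is a submersion as a function of $(x,u,v,b,C)$, so the first claim follows from the parametric transversality theorem. Density follows from Thom's jet transversality theorem; see [28; Ch. II, §4] for both. By Whitney's condition (a), the 2-jets of $(f_0,F)$ at which $\mathcal T$ fails form a closed set. This gives openness. $\square$

In nonlinear programming, $F=(f_1,\dots,f_m)$ and $g$ is the indicator of $(-\infty,0]^{m'}\times\{0\}^{m-m'}$. Let $\bar I$ be the set of constraints active at $(\bar x,\bar u)$, including the equalities. Let $I(y)$ consist of the equalities and the inequalities with $y_i>0$.

The matrices in $\overline\nabla P(\bar z+y)$ are diagonal, with zeros on a set $I$ satisfying $I(y)\subset I\subset\bar I$ and ones elsewhere. The stiff subspaces are their nonzero kernels. The three conditions therefore read as follows.

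- (R): $Y\neq\emptyset$ and the Mangasarian–Fromovitz condition holds.
- (S): for each $y\in Y$, $H(y)$ is positive definite on the subspace orthogonal to the gradients $\nabla_xf_i(\bar x,\bar u)$, $i\in I(y)$.
- (H): if $y\in Y$ and $I(y)\subset I\subset\bar I$, the gradients $\nabla_xf_i(\bar x,\bar u)$, $i\in I$, are linearly independent or span $\mathbb R^n$.

**Theorem 2.6** (generic nonlinear programs). *Let $f_0,\dots,f_m$ be of class $\mathcal C^\infty$ on $\mathbb R^n\times\mathbb R^d$, and add to each a polynomial in $x$ of degree at most two. For almost every choice of the coefficients, the resulting family has the following properties at every $\bar u$ and every feasible $\bar x$.*

(a) *There is a solution branch through $\bar x$ that is Hölder continuous near $\bar u$ of some order above $1/2$ if and only if* (R), (S) *and* (H) *hold. This is also equivalent to stability and to full stability.*

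(b) *Suppose the Mangasarian–Fromovitz condition holds at $\bar x$. There is a continuous solution branch through $\bar x$ if and only if $Y\ne\emptyset$ and* (S) *holds. The branch is then Hölder continuous of order $1/2$ near $\bar u$.*

(c) *There is a continuous solution branch through $\bar x$ that is differentiable at $\bar u$ if and only if the active gradients are linearly independent, some $y\in Y$ has $I(y)=\bar I$, and* (S) *holds. The branch is then of class $\mathcal C^\infty$ near $\bar u$.*

Both nonsmooth cases occur persistently. Minimizing $x$ subject to $x\ge u$ and $x\ge-u$ gives the branch $|u|$, with nonunique multipliers at $u=0$. Every nearby family has a point of the same kind. Thus stability does not reduce generically to Robinson's strong regularity.

For the exponent $1/2$, consider the following example of the type found in [15]:

$$\text{minimize } \tfrac12x_1^2+x_2\quad\text{subject to}\quad x_2\ge0,\quad x_2\ge u_1x_1+u_2.$$

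At the origin (R) and (S) hold while (H) fails. The four equations saying that both constraints are active, with gradients parallel to that of the objective, have a nonsingular solution there. Every nearby family therefore has such a point. In a generic one, the best Hölder exponent near that point is exactly $1/2$.

A generic tilt alone does not make (H) necessary. With the constraints $x_2\ge u$ and $x_2\ge-u$ and the same objective, the solution at $u=0$ is fully stable for all small tilts, although (H) fails. This is why Proposition 2.5 also perturbs $F$.

## 3. Slices of Definable Mappings

We begin with an elementary fact that will be used twice.

**Lemma 3.1** (removable singularities). *Let $\Phi$ be continuous on an open convex set $O\subset\mathbb R^N$. Let $\Delta$ be a finite union of $\mathcal C^1$ images of manifolds of dimension less than $N$. Suppose that $\Phi$ is differentiable on $O\setminus\Delta$, with $|\nabla\Phi(p)p'|\le\|p'\|$ there for some seminorm $\|\cdot\|$. Then $|\Phi(p)-\Phi(\hat p)|\le\|p-\hat p\|$ for all $p,\hat p\in O$.*

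**Proof.** Compose the mappings that parameterize $\Delta$ with the projection along $p-\hat p$ onto a hyperplane. Sard's theorem applies to these $\mathcal C^1$ mappings, because their domains have dimension at most $N-1$. It shows that almost every line parallel to $p-\hat p$ meets $\Delta$ in a countable set. The mean value inequality allows countably many exceptional points, so the estimate holds along these lines. It extends to the remaining lines by continuity. $\square$

For $W\subset\mathbb R^k\times\mathbb R^l$, write $W_q=\{a\mid(a,q)\in W\}$. If $W$ is definable, then

$$({\rm cl}\,W)_q={\rm cl}(W_q)\quad\text{for all $q$ outside a definable set of dimension less than } l.\tag{3.1}$$

Indeed, the definable set with fibers ${\rm cl}(W_q)$ is fiberwise closed. It is therefore closed over each piece of a finite definable partition of $\mathbb R^l$ [21; Ch. 6, §2], and (3.1) holds in the interiors of the pieces.

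We also use the existence of $\mathcal C^1$ Whitney stratifications of definable sets [22; 4.8]. Whitney's condition (a) says that if points of one stratum converge to a point of a stratum $X$, then every limit of their tangent spaces contains the tangent space to $X$. Subspaces are identified with their orthogonal projections, so that Grassmannians are compact definable sets.

**Proposition 3.2** (Lipschitz continuity spreads from generic slices). *Let $S:\mathbb R^d\times\mathbb R^l\rightrightarrows\mathbb R^k$ be definable. For all $\bar q$ outside a definable set of dimension less than $l$, the following holds at every $\bar u$. If $S(\cdot,\bar q)$ is single-valued and Lipschitz continuous near $\bar u$, then $S$ is single-valued and Lipschitz continuous near $(\bar u,\bar q)$.*

**Proof.** Let $\Omega$ be the set of points around which $S$ is single-valued and of class $\mathcal C^1$. For $(u,q)\in\Omega$, let $T(u,q)$ be the tangent space to ${\rm gph}\,S$. Consider the following definable sets, all fibered over $q$:

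- the set $W_1$ of points at which $S$ is not single-valued;
- the graph $W_2$ of $\sigma\circ S$, where $\sigma(y)=y/(1+|y|)$;
- the set $W_3$ of points outside ${\rm cl}\,W_1$ at which $S$ is discontinuous;
- the graph $W_4$ of $T$.

Fix a Whitney stratification of ${\rm gph}\,S$. We require that $\bar q$ satisfy (3.1) for $W_1,\dots,W_4$ and be a regular value of the projection of each stratum to $\mathbb R^l$. By the definable Sard theorem, this excludes only a set of dimension less than $l$.

Let $S(\cdot,\bar q)$ be single-valued and Lipschitz continuous near $\bar u$. By (3.1) for $W_1$, $S$ is single-valued near $(\bar u,\bar q)$. Take $u$ near $\bar u$. By (3.1) for $W_2$, each cluster value of the bounded mapping $\sigma\circ S$ at $(u,\bar q)$ is a cluster value along the slice $q=\bar q$, and so equals $\sigma(S(u,\bar q))$. Hence $S$ is continuous at $(u,\bar q)$. By (3.1) for $W_3$, $S$ is continuous on a whole neighborhood of $(\bar u,\bar q)$.

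We claim that $\nabla S$ is bounded on $\Omega$ near $(\bar u,\bar q)$. Otherwise some limit $\tau$ of the spaces $T(u,q)$ at that point contains a vector $(0,0,y')\ne0$. By (3.1) for $W_4$, we have $\tau=\lim T(u^\nu,\bar q)$ for some $u^\nu\to\bar u$.

Each $T(u^\nu,\bar q)$ contains the tangent space to the stratum through the corresponding point of the graph. By condition (a), $\tau$ contains the tangent space to the stratum through $(\bar u,\bar q,S(\bar u,\bar q))$. Since $\bar q$ is a regular value, $\tau$ projects onto $\mathbb R^l$. As $\dim\tau=d+l$, the space $\tau\cap\{q'=0\}$ has dimension $d$.

The matrices $\nabla_uS(u^\nu,\bar q)$ are bounded, so they have a cluster point $L$. The space $\tau\cap\{q'=0\}$ contains $\{(u',0,Lu')\mid u'\in\mathbb R^d\}$ and must equal it. It therefore cannot contain $(0,0,y')$, and the claim is proved.

Near $(\bar u,\bar q)$, the complement of $\Omega$ lies in finitely many $\mathcal C^1$ manifolds of dimension less than $d+l$. Lemma 3.1 completes the proof. $\square$

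**Proof of Theorem 2.1.** Let $Z_0$ be the set of tilts $\bar v$ for which some $\bar x$ is stable but not fully stable at some $\bar u$. Both properties are expressed by first-order formulas, so $Z_0$ is definable. It suffices to prove that $Z_0$ has measure zero, for then $Z={\rm cl}\,Z_0$ has dimension less than $n$.

For each closed ball $B\subset\mathbb R^n$ with rational center and radius, let $S_B(u,v)$ be the set of pairs $(x,\alpha)$ such that $x$ minimizes $f(\cdot,u)-\langle v,\cdot\rangle$ over $B$ with finite value $\alpha$. Almost every $\bar v$ avoids the exceptional sets of Proposition 3.2 for all of these countably many definable mappings.

Take such a $\bar v$, and let $\bar x$ be stable at $\bar u$ with radius $\delta$. Choose $B$ inside the $\delta$-ball around $\bar x$, with $\bar x\in{\rm int}\,B$. Then $S_B(u,\bar v)=\{(s(u),m_\delta(u,\bar v))\}$ for $u$ near $\bar u$. By Proposition 3.2, $S_B$ is single-valued and Lipschitz continuous near $(\bar u,\bar v)$.

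Choose $\delta'>0$ so that the $\delta'$-ball around $\bar x$ lies in $B$. For $(u,v)$ near $(\bar u,\bar v)$, the minimizer over $B$ lies in this smaller ball. Hence $(M_{\delta'},m_{\delta'})=S_B$ there, and $\bar x$ is fully stable. Thus $\bar v\notin Z_0$.

The second assertion follows in the same way with $q=(t,v)$. $\square$

## 4. Stability Under All Perturbations

In this section $g$ is as in Theorem 2.4, the data are of class $\mathcal C^2$, and $u$ is fixed at $\bar u$ and suppressed. We relate universal stability to the geometry of the set of stationary data,

$$\Gamma=\{(c,z,A)\in J\mid c+A^*y=0\text{ for some }y\in\partial g(z)\}.$$

Put $N=\dim J$. Since $y\in\partial g(z)$ if and only if $z=P(z+y)$, the set $\Gamma$ is the image of $\mathbb R^{N-n}$ under the definable mapping

$$\psi(w,A)=\big(-A^*(w-P(w)),\,P(w),\,A\big).$$

Outside a definable set of dimension less than $N-n$, the set $\Gamma$ is a $\mathcal C^\infty$ manifold of dimension $N-n$. The image under $\psi$ of the points where $P$ is not differentiable, or where $\nabla\psi$ is not injective, also has dimension less than $N-n$. Removing the closures of these sets leaves a definable manifold $\Gamma_0$, open in $\Gamma$, with $\dim(\Gamma\setminus\Gamma_0)<N-n$. At $\theta=\psi(w,A)\in\Gamma_0$, with $y=w-P(w)$ and $\Pi=\nabla P(w)$, we have

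$$T_\theta\Gamma_0=\big\{\big(-A'^*y-A^*(I-\Pi)\eta,\ \Pi\eta,\ A'\big)\ \big|\ \eta\in\mathbb R^m,\ A'\in\mathbb R^{m\times n}\big\}.\tag{4.1}$$

Let $\mathcal N$ be the set of limits of these tangent spaces as $\theta\to\bar\theta$, and put $D=\nabla_xj(\bar x,\bar u)$. The link between the parts of Theorem 2.4 is the condition

$$\tau\in\mathcal N,\quad D\xi-(v',0,0)\in\tau,\quad\xi\ne0\qquad\Longrightarrow\qquad v'\ne0\ \text{ and }\ \langle v',\xi\rangle\ge0.\tag{4.2}$$

For $p=(v,b,C)\in J$, consider the perturbed objective and its data,

$$\begin{aligned}\varphi_p(x)&=f_0(x)-\langle v,x\rangle+g\big(F(x)+b+C(x-\bar x)\big),\\ j_p(x)&=\big(\nabla f_0(x)-v,\ F(x)+b+C(x-\bar x),\ \nabla F(x)+C\big).\end{aligned}\tag{4.3}$$

For fixed $x$, the mapping $p\mapsto j_p(x)$ is an affine isomorphism. We call $(x,p)$ *stationary* if $j_p(x)\in\Gamma$.

We use three facts from [1]. They hold under (R), near the reference point, for (4.3) and for every other $\mathcal C^2$ family through the given problem.

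**(F1)** Local minimizers are stationary, and the multipliers of stationary points are uniformly bounded. There is $r_0\ge0$ such that $\varphi_p(x')\ge\varphi_p(x)-\frac{r_0}2|x'-x|^2$ whenever $(x,p)$ is stationary and $x'$ is near $\bar x$ [1; Prop. 2.2 and its proof].

**(F2)** If $\bar x$ is the only minimizer of the reference problem over a ball around it, then the minimum value over that ball is locally Lipschitz continuous in the parameters. Minimizers exist and tend to $\bar x$ as the parameters tend to their reference values [1; Prop. 3.5].

**(F3)** If $\bar x$ is fully stable, then for small $\delta$ the stationary points near $\bar x$ are exactly the points given by $M_\delta$ [1; Thm. 2.3].

Fix $r>r_0$ and define

$$\chi(x,p)=\big(v+r(x-\bar x),\,b,\,C\big).\tag{4.4}$$

This mapping is injective on the stationary pairs near $(\bar x,0)$. Indeed, two such pairs with the same $(b,C)$ satisfy $\langle v-\hat v,x-\hat x\rangle\ge-r_0|x-\hat x|^2$ by (F1). If they have the same image, the left side is $-r|x-\hat x|^2$, which forces $x=\hat x$.

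**Proposition 4.1** (tangent space criterion). *If* (R) *and* (4.2) *hold, then $\bar x$ is universally stable.*

**Proof.** By (F1), $\bar x$ is the only minimizer of $\varphi_p+\frac r2|\cdot-\bar x|^2$ over a small ball when $p=0$. By (F2), minimizers $x$ close to $\bar x$ exist for $p$ near $0$. For each of them, the pair $(x,(v-r(x-\bar x),b,C))$ is stationary and has image $p$ under $\chi$. The minimizer is therefore unique; call it $\Phi(p)$.

Bounded multipliers make the stationary set locally closed, so $\Phi$ is continuous near $0$. Moreover,

$$x=\Phi(\chi(x,p))\quad\text{for all stationary $(x,p)$ near }(\bar x,0).\tag{4.5}$$

The set $\Sigma_0=\{(x,p)\mid j_p(x)\in\Gamma_0\}$ is a $\mathcal C^1$ manifold of dimension $N$. We claim that there are $\gamma\in(0,1)$ and $\kappa$ such that its tangent vectors $(\xi,v',b',C')$ at points near $(\bar x,0)$ satisfy

$$r|\xi|\le\gamma|v'+r\xi|+\kappa|(b',C')|.\tag{4.6}$$

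If not, there are tangent vectors at points tending to $(\bar x,0)$ with $|\xi^\nu|=1$, $(b'^\nu,C'^\nu)\to0$ and $\limsup|v'^\nu+r\xi^\nu|\le r$. In the limit we get $\tau\in\mathcal N$ and $D\xi-(v',0,0)\in\tau$, with $|\xi|=1$ and $|v'|^2+2r\langle v',\xi\rangle\le0$. This contradicts (4.2).

By (4.6), $\chi$ is a local diffeomorphism on $\Sigma_0$ near $(\bar x,0)$. At the image points, $\Phi$ is differentiable and its derivative is bounded according to (4.6). The other points near $0$ are images of stationary pairs with $j_p(x)\in\Gamma\setminus\Gamma_0$. These pairs lie in finitely many $\mathcal C^1$ manifolds of dimension less than $N$. Lemma 3.1 gives

$$r|\Phi(p)-\Phi(\hat p)|\le\gamma|v-\hat v|+\kappa|(b,C)-(\hat b,\hat C)|.\tag{4.7}$$

Together with (4.5), this shows that any two stationary pairs near $(\bar x,0)$ satisfy

$$(1-\gamma)\,r\,|x-\hat x|\le\gamma|v-\hat v|+\kappa|(b,C)-(\hat b,\hat C)|.\tag{4.8}$$

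Next we show that $\bar x$ is a strict local minimizer of $\varphi_0$. Let $e(v)$ be the minimum of $\varphi_0(x)+\frac r2|x-\bar x-v/r|^2$ over the ball used above. For small $v$ it is attained only at $\Phi(v,0,0)$, so

$$\nabla e(v)=v/r-(\Phi(v,0,0)-\bar x).$$

By (4.7), $\langle\nabla e(v),v\rangle\ge(1-\gamma)|v|^2/r$. Hence $\varphi_0(\bar x+v/r)\ge e(v)>e(0)=\varphi_0(\bar x)$ for small $v\ne0$.

Finally, let $\tilde f_0(x,t)$, $\tilde F(x,t)$ be any $\mathcal C^2$ family that reduces to the given data at $\bar t$. Define $p(x,t,v)$ by the equation

$$j_p(x)=\big(\nabla_x\tilde f_0(x,t)-v,\ \tilde F(x,t),\ \nabla_x\tilde F(x,t)\big).$$

This function is of class $\mathcal C^1$ and vanishes for $(t,v)=(\bar t,0)$. Its Lipschitz constant in $x$ is thus arbitrarily small near $(\bar x,\bar t,0)$.

By (F1) and (F2), for small $\delta$ the new family has $m_\delta$ Lipschitz continuous and $M_\delta(t,v)$ nonempty. Each $x\in M_\delta(t,v)$ is close to $\bar x$ and makes $(x,p(x,t,v))$ stationary. Apply (4.8) to two such pairs, and absorb the small multiple of $|x-\hat x|$ into the left side. It follows that $M_\delta$ is single-valued and Lipschitz continuous. $\square$

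**Proposition 4.2** (sufficiency of the pointwise conditions). *Conditions* (R), (S) *and* (H) *imply* (4.2).

**Proof.** Let $D\xi-(v',0,0)\in\tau$ with $\xi\ne0$, where $\tau$ is the limit of the tangent spaces at points $\psi(w^\nu,A^\nu)\to\bar\theta$. By (F1) we may assume that $w^\nu\to\bar z+y$ with $y\in Y$, and that $\Pi^\nu=\nabla P(w^\nu)\to\Pi$. By (4.1) there are vectors $\eta^\nu$ such that $\zeta^\nu=\Pi^\nu\eta^\nu$ and $\mu^\nu=(I-\Pi^\nu)\eta^\nu$ satisfy

$$\zeta^\nu\to\bar A\xi,\qquad A^{\nu*}\mu^\nu\to v'-H(y)\xi.\tag{4.9}$$

We use coordinates in an ordered orthonormal eigenbasis of $\Pi^\nu$. Passing to a subsequence, assume that these bases converge, that each eigenvalue $\pi_i^\nu$ is either always zero or always positive, and that the ratios $\pi^\nu_i/\pi^\nu_{i+1}$ converge when defined. Let $E_i$ be the span of the first $i$ limiting basis vectors, with $E_0=\{0\}$.

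Call $i\in\{1,\dots,m\}$ a *gap* if $\pi^\nu_{i+1}>0$ and $\pi^\nu_i/\pi^\nu_{i+1}\to0$. Then $E_i$ is stiff. Let $k$ be the largest index, among $0$ and the gaps, for which $\bar A^*$ is injective on $E_k$. Put $t^\nu=\pi^\nu_{k+1}$.

The sequence $t^\nu\mu^\nu$ is bounded. For $i>k$ this follows from $t^\nu|\mu^\nu_i|\le|\zeta^\nu_i|$. For the first $k$ coordinates it then follows from (4.9) and the injectivity of $\bar A^*$ on $E_k$.

Suppose there is a gap beyond $k$, and let $l$ be the first one. We show that $\bar A\xi\perp E_l$. This is immediate from (4.9) if $\pi^\nu_l=0$. Otherwise, since there is no gap between $k$ and $l$, the ratio $t^\nu/\pi^\nu_l$ is bounded away from zero. Also $t^\nu\le\pi^\nu_l\to0$. Using (4.9) and the boundedness of $t^\nu\mu^\nu$, we get

$$\frac{t^\nu}{\pi^\nu_l}(1-\pi^\nu_l)\sum_{i\le l}(\zeta^\nu_i)^2\ \le\ t^\nu\langle\mu^\nu,\zeta^\nu\rangle\ =\ t^\nu\langle A^{\nu*}\mu^\nu,\xi\rangle+o(1)\ \to\ 0.$$

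So again $\bar A\xi\perp E_l$. But $\bar A^*$ is not injective on $E_l$, so (H) gives $\bar A^*E_l=\mathbb R^n$. This forces $\xi=0$, a contradiction.

Thus there is no gap beyond $k$, and $t^\nu$ is bounded away from zero. Then $\mu^\nu$ and $\eta^\nu=\zeta^\nu+\mu^\nu$ are bounded. A cluster point $\eta$ satisfies $\bar A\xi=\Pi\eta$ and $v'=H(y)\xi+\bar A^*(I-\Pi)\eta$. Condition (S) now gives $\langle v',\xi\rangle>0$. $\square$

**Proposition 4.3** (necessity of the pointwise conditions). *If $\bar x$ is fully stable in the family* (4.3), *then* (R), (S) *and* (H) *hold.*

**Proof.** Let $s(b)$ be the solution for $p=(0,b,0)$. If $y\in N_{{\rm dom}\,g}(\bar z)$ and $\bar A^*y=0$, then

$$0\ge\langle y,F(s(b))+b-\bar z\rangle=\langle y,b\rangle+o(|b|),$$

so $y=0$. The first-order optimality condition then gives $Y\neq\emptyset$. This proves (R).

Fix $y\in Y$ and write $y_w=w-P(w)$. For $(x,w,C)$ near $(\bar x,\bar z+y,0)$, put

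$$v=\nabla f_0(x)+(\nabla F(x)+C)^*y_w,\qquad b=P(w)-F(x)-C(x-\bar x).\tag{4.10}$$

Then $p=(v,b,C)$ is near $0$ and $(x,p)$ is stationary. By (F3), $x$ is the solution for $p$, which has some Lipschitz constant $\kappa$ in $p$. Differentiating (4.10) in $(x,w)$ at $x=\bar x$ yields

$$|\xi|\le\kappa\big(|H(y_w)\xi+A^*(I-\Pi)\eta|+|\Pi\eta-A\xi|\big)\quad\text{for all }\xi,\eta.\tag{4.11}$$

This holds for every $A$ near $\bar A$ and every $w$ near $\bar z+y$ at which $\Pi=\nabla P(w)$ exists.

*Proof of* (H). Let $E$ be stiff at $\bar z+y$, of dimension $k$, and suppose $\bar A^*$ has rank less than $\min\{n,k\}$ on $E$. Take $w^\nu$ and eigenspace sums $E^\nu\to E$ as in Definition 2.3. Let $Q^\nu$ be the orthogonal projection onto $E^\nu$, and put $\Pi^\nu=\nabla P(w^\nu)$ and $\rho^\nu=\pi^\nu_k/\pi^\nu_{k+1}$.

The smallest of the $\min\{n,k\}$ singular values of $Q^\nu\bar A:\mathbb R^n\to E^\nu$ tends to $0$. Choose positive numbers $\sigma^\nu\to0$, at least as large as this value, with $\rho^\nu/\sigma^\nu\to0$. Raising all smaller singular values to $\sigma^\nu$ gives matrices $A^\nu\to\bar A$ for which $Q^\nu A^\nu$ has smallest singular value $\sigma^\nu$.

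We now drop the index $\nu$, so that $E$ stands for $E^\nu$. Let $K=\ker QA$, and let $\xi_0$ be a right singular vector for $\sigma$. For $\xi\in\mathbb R^n$, define $\eta_2(\xi)\in E^\perp$ and $\alpha(\xi)\in\mathbb R^n$ by

$$\Pi\eta_2(\xi)=(I-Q)A\xi,\qquad\alpha(\xi)=H(y_w)\xi+A^*(I-\Pi)\eta_2(\xi).$$

The mapping $\alpha$ is linear, with norm at most $c/\pi_{k+1}$ for a constant $c$ independent of $\nu$. By counting dimensions, there is a unit vector $\xi\in K+\mathbb R\xi_0$ with $\alpha(\xi)\perp K$. Then $|QA\xi|\le\sigma$. Also $\alpha(\xi)=-A^*\mu$ for some $\mu\in E$ with $|\mu|\le c/(\sigma\pi_{k+1})$.

Eventually $\pi_k\le\frac12$, so there is $\eta_1\in E$ with $(I-\Pi)\eta_1=\mu$ and $|\Pi\eta_1|\le2c\rho/\sigma$. For $\eta=\eta_1+\eta_2(\xi)$, inequality (4.11) gives $1\le\kappa(2c\rho/\sigma+\sigma)$. The right side tends to $0$, a contradiction.

*Proof of* (S). This part is close to an implication in [19; Thm. 1.1]; we give a direct argument. Fix a point of differentiability $w$ near $\bar z+y$. Let $(v_w,b_w)$ be given by (4.10) with $x=\bar x$ and $C=0$. Put

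$$\Lambda(x,b)=\varphi_{(v_w,b,0)}(x)-\varphi_{(v_w,b_w,0)}(\bar x)-\langle y_w,b-b_w\rangle.$$

Convexity of $g$ and stationarity give $\Lambda(x,b)\ge-c|x-\bar x|^2$, with $c$ independent of $w$. The minimizer of $\Lambda(\cdot,b)$ over the $\delta$-ball lies within $\kappa|b-b_w|$ of $\bar x$. Therefore

$$\Lambda(x,b)\ge-c\kappa^2|b-b_w|^2\quad\text{for all $(x,b)$ near }(\bar x,b_w).\tag{4.12}$$

The Moreau envelope $g(P(w))+\frac12|w-P(w)|^2$ has gradient $w-P(w)$. Its second-order expansion at $w$ gives

$$g(P(w+t\eta))-g(P(w))-\langle y_w,P(w+t\eta)-P(w)\rangle=\tfrac{t^2}2\langle\Pi\eta,(I-\Pi)\eta\rangle+o(t^2).$$

Insert $x=\bar x+t\xi$ and $b=P(w+t\eta)-F(x)$ in (4.12), divide by $t^2/2$, and let $t\to0$. We obtain

$$\langle\xi,H(y_w)\xi\rangle+\langle\Pi\eta,(I-\Pi)\eta\rangle+2c\kappa^2|\Pi\eta-\bar A\xi|^2\ge0\quad\text{for all }\xi,\eta.\tag{4.13}$$

In the limit, (4.11) and (4.13) hold with $y$ in place of $y_w$, for every $\Pi\in\overline\nabla P(\bar z+y)$.

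If $(\xi,\eta)$ violates (S), it minimizes the nonnegative quadratic form in (4.13). The gradient of that form then vanishes, so $H(y)\xi=0$ and $(I-\Pi)\Pi\eta=0$. Applying (4.11) to $(\xi,\Pi\eta)$ with $A=\bar A$ gives $\xi=0$, a contradiction. $\square$

## 5. Proof of the Results on Smooth Families

It remains to pass from stability in a single transversal family to condition (4.2). All stratifications in this section are finite, with $\mathcal C^\infty$ strata. We rely on two standard theorems.

The first concerns a proper smooth mapping definable in $\mathbb R_{\rm an,exp}$. Its source and target have Whitney stratifications, compatible with any finitely many definable subsets, such that each stratum is mapped submersively into a stratum [22; 4.8 and §5].

The second is Thom's first isotopy lemma [23; Part I, §1.5]. If a smooth mapping from a Whitney stratified set to an open ball is proper and is a submersion on each stratum, then it is a trivial fibration, with a trivialization that preserves strata.

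**Lemma 5.1** (local triviality). *Let a neighborhood of $(\bar\omega,0)$ in $\mathbb R^k\times\mathbb R^N$ be Whitney stratified. Suppose that $(\omega,p)\mapsto p$ is a submersion at $(\bar\omega,0)$ on the stratum through that point. Then there are a closed ball $B$ around $\bar\omega$, an open ball $O$ around $0$, and a homeomorphism $h$ of $B\times O$ that preserves $p$, fixes $B\times\{0\}$ pointwise, and maps $(\omega,p)$ into the stratum of $(\omega,0)$.*

**Proof.** By Whitney's condition (a), the projection is a submersion on every stratum near $(\bar\omega,0)$. The slice $p=0$ therefore inherits a Whitney stratification. By Whitney's condition (b), its strata are transversal to the boundary of a sufficiently small ball $B$.

By condition (a) and compactness, for small $O$ the mapping $(\omega,p)\mapsto(|\omega-\bar\omega|^2,p)$ is a submersion on each stratum at all points of $({\rm bdry}\,B)\times O$. Intersecting the strata with $({\rm int}\,B)\times O$ and $({\rm bdry}\,B)\times O$ thus gives a Whitney stratification of $B\times O$. The isotopy lemma applies to its projection onto $O$. $\square$

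**Lemma 5.2** (limits are attained along transversal mappings). *Let $\mathcal G$ be a Grassmannian or a point, and let $W\subset\mathbb R^N\times\mathcal G$ be definable in $\mathbb R_{\rm an,exp}$. There is a Whitney stratification of $\mathbb R^N$, compatible with any finitely many given definable sets, that has the following property.*

*Suppose a $\mathcal C^\infty$ mapping $j:\mathbb R^k\to\mathbb R^N$ is transversal at $\bar\omega$ to the stratum through $j(\bar\omega)$, and $(j(\bar\omega),\tau)\in{\rm cl}\,W$. Then there are $\omega^\nu\to\bar\omega$ and $\tau^\nu\to\tau$ with $(j(\omega^\nu),\tau^\nu)\in W$.*

**Proof.** Stratify the proper projection $\mathbb R^N\times\mathcal G\to\mathbb R^N$ compatibly with $W$ and the given sets. Let $X$ and $X'$ be the strata through $j(\bar\omega)$ and $(j(\bar\omega),\tau)$. Pull back the stratification of $\mathbb R^N\times\mathcal G$ by the submersion

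$$(\omega,\hat\tau,p)\mapsto(j(\omega)+p,\hat\tau).$$

For any $p'$, transversality gives $\omega'$ such that $\nabla j(\bar\omega)\omega'+p'$ is tangent to $X$. This vector lifts to a vector tangent to $X'$. Hence the projection to $p$ is a submersion on the pulled-back stratum at $(\bar\omega,\tau,0)$, and Lemma 5.1 applies in a chart of $\mathcal G$.

The preimage of $W$ is a union of strata and contains a sequence tending to $(\bar\omega,\tau,0)$. Apply $h^{-1}$ to this sequence and then replace $p$ by $0$. The new sequence has the same limit and still lies in the preimage of $W$. $\square$

The stratification of $J$ in Theorem 2.4 is the one given by Lemma 5.2 for

$$W=\{(\theta,T_\theta\Gamma_0)\mid\theta\in\Gamma_0\},$$

chosen compatible with $\Gamma$, $\Gamma_0$ and $\{(c,z,A)\mid z\in{\rm dom}\,g\}$. It depends only on $g$ and $n$.

**Lemma 5.3** (branches in a transversal family). *Let the data be of class $\mathcal C^\infty$, let $\mathcal T(\bar x,\bar u)$ hold, and let $s$ be a solution branch through $\bar x$.*

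(a) *If $|s(u)-\bar x|=o(|u-\bar u|^{1/2})$, then* (R) *holds.*

(b) *If* (R) *holds and $s$ is continuous, then near $(\bar x,\bar u)$ one has $j(x,u)\in\Gamma$ if and only if $x=s(u)$.*

**Proof.** (a) Let $y\in N_{{\rm dom}\,g}(\bar z)$ with $\bar A^*y=0$. Then

$$0\ge\langle y,F(s(u),u)-\bar z\rangle=\langle y,\nabla_uF(\bar x,\bar u)(u-\bar u)\rangle+o(|u-\bar u|),$$

so $\nabla_uF(\bar x,\bar u)^*y=0$. The linear functional $(c,z,A)\mapsto\langle y,z\rangle$ therefore vanishes on the range of $\nabla j(\bar x,\bar u)$.

On the stratum $X$ through $\bar\theta$ we have $z\in{\rm dom}\,g$. The functional is thus maximized over $X$ at $\bar\theta$, and it vanishes on $T_{\bar\theta}X$. By $\mathcal T(\bar x,\bar u)$, $y=0$. Local optimality of $\bar x$ then gives $Y\ne\emptyset$.

(b) The points $(s(u),u)$ are stationary by (F1). For the converse, form the family (4.3) with $u$ retained. Pull back the stratification of $J$ by the submersion $(x,u,p)\mapsto j_p(x,u)$. Condition $\mathcal T(\bar x,\bar u)$ is exactly the hypothesis of Lemma 5.1 with $\omega=(x,u)$. Let $h$ be the resulting homeomorphism. Since $\Gamma$ is a union of strata, all the triples $h(s(u),u,p)$ are stationary.

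As with (4.4), the mapping $\tilde\chi(x,u,p)=(u,\chi(x,p))$ is injective on stationary triples near $(\bar x,\bar u,0)$. Hence

$$(u,p)\mapsto\tilde\chi\big(h(s(u),u,p)\big)$$

is a continuous injection of a neighborhood of $(\bar u,0)$ in $\mathbb R^{d+N}$ into $\mathbb R^{d+N}$. By invariance of domain, its image is a neighborhood of $(\bar u,0)$.

Every stationary triple $(x,u,0)$ close enough to $(\bar x,\bar u,0)$ is sent by $\tilde\chi$ into that image. By injectivity it equals $h(s(\hat u),\hat u,p)$ for some $(\hat u,p)$. Since $h$ preserves $p$, we have $p=0$, and then $(x,u)=(s(\hat u),\hat u)$. $\square$

**Proof of Theorem 2.4.** Propositions 4.1 and 4.2 give (d)$\Rightarrow$(c), and Proposition 4.3 gives (c)$\Rightarrow$(d). The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate.

Assume (a) and $\mathcal T(\bar x,\bar u)$, and let the branch $s$ have Lipschitz constant $\kappa$. By Lemma 5.3, (R) holds and $j^{-1}(\Gamma)$ coincides locally with the graph of $s$. By Proposition 4.1, it remains to verify (4.2).

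Let $\tau\in\mathcal N$. Lemma 5.2 gives points $(x^\nu,u^\nu)\to(\bar x,\bar u)$ such that

$$\theta^\nu=j(x^\nu,u^\nu)\in\Gamma_0,\qquad\tau^\nu=T_{\theta^\nu}\Gamma_0\to\tau.$$

The space $\tau^\nu$ contains the tangent space to the stratum through $\theta^\nu$. By condition (a) of Whitney, $\tau\supset T_{\bar\theta}X$. Hence ${\rm rge}\,\nabla j(\bar x,\bar u)+\tau=J$.

It follows that $j$ is transversal to $\Gamma_0$ at $(x^\nu,u^\nu)$ for large $\nu$, and that

$$\nabla j(x^\nu,u^\nu)^{-1}(\tau^\nu)\ \to\ \nabla j(\bar x,\bar u)^{-1}(\tau).$$

The spaces on the left are tangent to the manifold $j^{-1}(\Gamma_0)$, which lies in the graph of $s$. Their elements $(\xi,u')$ therefore satisfy $|\xi|\le\kappa|u'|$, and the same holds in the limit. Taking $u'=0$, we find that $D\xi\in\tau$ only for $\xi=0$. This is the first conclusion in (4.2).

Since $\tau$ has codimension $n$, we now have $J={\rm rge}\,D\oplus\tau$. Likewise $J={\rm rge}\,D^\nu\oplus\tau^\nu$ for large $\nu$, where $D^\nu=\nabla_xj(x^\nu,u^\nu)$. Near $\theta^\nu$ the set $\Gamma$ is the manifold $\Gamma_0$. By the implicit function theorem, for small $v$ the inclusion

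$$j(x,u^\nu)-(v,0,0)\in\Gamma$$

has a unique solution $x^\nu(v)$ near $x^\nu$. Its derivative $\xi^\nu$ at $v=0$ in a direction $v'$ is determined by $D^\nu\xi^\nu-(v',0,0)\in\tau^\nu$.

The point $x^\nu=s(u^\nu)$ is the only element of $M_\delta(u^\nu,0)$. For small $v$, the elements of $M_\delta(u^\nu,v)$ are therefore close to $x^\nu$. They are stationary, so they equal $x^\nu(v)$. Comparing the minimality of $x^\nu$ with that of $x^\nu(v)$ gives $\langle v,x^\nu(v)-x^\nu\rangle\ge0$. Hence $\langle v',\xi^\nu\rangle\ge0$.

The vectors $\xi^\nu$ converge to the unique $\xi$ with $D\xi-(v',0,0)\in\tau$. So $\langle v',\xi\rangle\ge0$, and (4.2) is proved. $\square$

**Proof of Theorem 2.6.** Let $j^2(x,u)$ consist of $j(x,u)$ together with the Hessians $\nabla^2_{xx}f_i(x,u)$, $i=0,\dots,m$. In the space of such data, consider the stationary data that have a strictly complementary multiplier. Among them we single out two semialgebraic sets.

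- In $W_1$, the active gradients are independent, and the Hessian of the Lagrangian is not positive semidefinite on their orthogonal complement.
- In $W_2$, the active gradients are dependent and do not span $\mathbb R^n$.

For index sets $I\subset I'$ and vectors $\lambda,\mu\in\mathbb R^I$ with $\mu\ne0$, define

$$G_{I,I'}(x,u,\lambda)=\Big(\nabla_xf_0+\sum_{i\in I}\lambda_i\nabla_xf_i,\ (f_i)_{i\in I'}\Big),\qquad\hat G_I(x,u,\lambda,\mu)=\Big(G_{I,I}(x,u,\lambda),\ \sum_{i\in I}\mu_i\nabla_xf_i\Big).$$

The mappings $j$, $j^2$, $G_{I,I'}$ and $\hat G_I$ become submersions when the coefficients of the added polynomials are counted as variables. By the parametric transversality theorem, almost every choice of coefficients has the following three properties.

1. Condition $\mathcal T$ holds everywhere.
2. The mapping $j^2$ is transversal to the stratifications given by Lemma 5.2 for $W_1$ and $W_2$. Thus, if $j^2(\bar x,\bar u)\in{\rm cl}\,W_i$, then $j^2(x,u)\in W_i$ at points arbitrarily close to $(\bar x,\bar u)$.
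3. Zero is a regular value of every $G_{I,I'}$ and every $\hat G_I$.

Fix such a choice. Under (R) the set $Y$ is a polytope, and at each vertex $y$ the gradients indexed by $I(y)$ are independent.

*Part* (b). Under (R) and (S), a continuous branch exists by Kojima [10], and it is Hölder continuous of order $1/2$ by Gfrerer [16].

Conversely, let $s$ be a continuous branch. Then (R) holds. By Lemma 5.3(b), all stationary points near $(\bar x,\bar u)$ are local minimizers.

Suppose (S) fails for some $y\in Y$ and $\xi\ne0$. Write $y$ as a convex combination of vertices with positive weights. Each of these vertices $\hat y$ has $I(\hat y)\subset I(y)$, and $H$ is affine. So (S) fails with the same $\xi$ at one of them, and we may assume $y$ is a vertex.

In $j^2(\bar x,\bar u)$, lower the values of the constraints outside $I(y)$ by $\varepsilon$, and subtract $\varepsilon$ times the identity from the Hessian of $f_0$. The resulting data lie in $W_1$. By property 2, there are stationary points arbitrarily close to $(\bar x,\bar u)$ that violate the second-order necessary condition. This is a contradiction.

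*Part* (a). In view of Theorem 2.4, we need only show that a branch $s$ that is Hölder continuous of order above $1/2$ implies (R), (S) and (H). Condition (R) follows from Lemma 5.3(a), and (S) follows from part (b).

Suppose (H) fails for $y$ and $I$. In $j^2(\bar x,\bar u)$, lower the values of the constraints outside $I$ by $\varepsilon$. Add $\varepsilon$ to the components of $y$ in $I$, and adjust the gradient of $f_0$ to keep stationarity. The resulting data lie in $W_2$.

By property 2 and Lemma 5.3(b), there is a point $(x,u)$ on the graph of $s$, as close to $(\bar x,\bar u)$ as we wish, with $j^2(x,u)\in W_2$. Let $I$ now denote its active set and $A$ its matrix of active gradients. Choose a strictly complementary multiplier $\lambda$, and nonzero vectors $\mu$ and $\zeta$ with $A^*\mu=0$ and $A\zeta=0$.

For small $\varepsilon>0$, the vector $\hat\lambda=\lambda+\varepsilon\mu$ is another strictly complementary multiplier. By part (b), applied at $(x,u)$, its Lagrangian Hessian $\hat H$ is positive definite on $\ker A$. We can therefore solve

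$$\hat H\xi+A^*\lambda''=-\varepsilon\zeta,\qquad A\xi=0.$$

Here $\xi\ne0$, because $\zeta\notin{\rm rge}\,A^*$.

By property 3, the derivative of $\hat G_I$ at $(x,u,\lambda,\mu)$ maps some vector $(x',u',\lambda',\mu')$ to $(0,\zeta)$. Then $(x',u',\lambda')$ is tangent to the manifold $G_{I,I}^{-1}(0)$ at $(x,u,\lambda)$. Since $G_{I,I}$ is affine in its last argument, its derivative at $(x,u,\hat\lambda)$ maps $(x',u',\lambda'+\varepsilon\mu')$ to $(\varepsilon\zeta,0)$. Hence

$$(x'+\xi,\ u',\ \lambda'+\varepsilon\mu'+\lambda'')$$

is tangent to the same manifold at $(x,u,\hat\lambda)$.

Take smooth curves in the manifold with these two tangent vectors, and let $(x(t),u(t))$ and $(\hat x(t),\hat u(t))$ be their projections. By strict complementarity, both consist of stationary points for small $t$. They therefore lie on the graph of $s$. But

$$\hat u(t)-u(t)=O(t^2),\qquad\hat x(t)-x(t)=t\xi+O(t^2).$$

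This contradicts Hölder continuity of order above $1/2$.

*Part* (c). Sufficiency, with a $\mathcal C^\infty$ branch, is the classical consequence of the implicit function theorem [8].

Conversely, let $s$ be continuous, and differentiable at $\bar u$. Then (R) holds by Lemma 5.3(a), and (S) holds by part (b). Let $y$ be a vertex of $Y$ and put $I=I(y)$. It suffices to show that $I=\bar I$.

By property 3, there is a smooth curve $(x(t),u(t),\lambda(t))$ starting at $(\bar x,\bar u,(y_i)_{i\in I})$ along which the components $f_i$ of $G_{I,\bar I}$ with $i\in\bar I\setminus I$ equal $-t$ and all other components vanish. For small $t\ge0$ its points are stationary, so $x(t)=s(u(t))$ by Lemma 5.3(b).

Suppose $i\in\bar I\setminus I$. The function $u\mapsto f_i(s(u),u)$ is differentiable at $\bar u$ and attains its maximum value $0$ there, so its derivative vanishes. This gives $-t=f_i(x(t),u(t))=o(t)$, which is impossible. Hence $I=\bar I$. $\square$
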